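\documentclass[conference]{IEEEtran}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\smallskip}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\I}{\mathcal{I}}
\newcommand{\IQ}{\mathcal{I}_{\rm Q}}

\begin{document}

\title{A telescoping proof that sinc-Bessel modes attain the quantum limit of resolving two point sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two weak, equally bright incoherent point sources with a known midpoint are imaged through a one-dimensional hard aperture. Kerviche, Guha and Ashok showed that photon counting in the sinc-Bessel modes attains the quantum Fisher Information for the separation, whatever its value (at isolated singular points the informations are defined by continuity). Their proof evaluates a chain of Bessel series. A shorter proof, due to \v{R}eh\'a\v{c}ek {\em et al.}, rests on the completeness of the Legendre polynomials and Parseval's identity. We give a proof that needs no tabulated sum and no completeness theorem. The derivative of the information in the first $n$ modes telescopes to a single term, which vanishes as $n\to\infty$. The total can therefore be read off at zero separation, where only one mode contributes. We also recover the small-separation optimality of binary mode sorting for any point spread function with a square-integrable derivative. Finally, for pupils of finite extent, we answer a question of Kerviche {\em et al.}: their derivative modes keep the zero-separation information at all separations if and only if the pupil intensity is symmetric.
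\end{abstract}

\section{Introduction and Background}

Suppose that a camera collects $N$ photons on average from two weak, equally bright, mutually incoherent point sources. In one transverse dimension, their images are centered at $\pm\theta$ about a known axis, and each is blurred by an amplitude spread function (ASF) of width $\sigma$. The task is to estimate $\theta$. An intensity measurement in the image plane does this poorly once $\theta$ falls below $\sigma$. Tsang, Nair and Lu~\cite{TNL} found that the quantum Fisher Information (QFI), which bounds the Fisher Information of every receiver, suffers no such decay. For a Gaussian ASF they attained it by counting photons in the Hermite-Gauss modes. Kerviche, Guha and Ashok~\cite{KGA} treated the hard aperture. Their main theorem states that the sinc-Bessel (SB) modes give the Fisher Information $4\pi^2N/3\sigma^2$, equal to the QFI, at every $\theta$.

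The difficulty of that theorem lies in one identity for the spherical Bessel functions:
\begin{align}
\sum_{q=0}^\infty(2q+1)\,j_q'(x)^2=\frac13,\qquad x\in\mathbb{R}. \label{eq:third}
\end{align}
The proof in~\cite{KGA} starts from two tabulated sums, justifies termwise differentiation, and evaluates ten auxiliary series, two of them by solving differential equations. The simplest earlier proof we know is that of \v{R}eh\'a\v{c}ek {\em et al.}~\cite{Reh}. They identify the SB modes with the Fourier transforms of the Legendre polynomials, invoke the completeness of those polynomials, and apply Parseval's identity. Later accounts~\cite{SGG,Review} refer to these two papers. One can also differentiate the addition theorem~\cite[10.1.45]{AS} in both of its variables. The last two routes are short because each imports an expansion theorem stronger than~\eqref{eq:third}.

This suggests three questions: (a) can the theorem be proved directly from the definition of the modes, with no expansion theorem, (b) how much is lost by detecting only finitely many modes, and (c) for which other pupils is the information constant? Our results, all in the model above, are as follows.

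\noindent{\bf 1.} We prove the main theorem of~\cite{KGA} in full. Starting from the power series of $j_q$, the proof of~\eqref{eq:third} consists of one recurrence, one finite telescoping sum and one crude bound.

\noindent{\bf 2.} The same computation gives the exact information lost by a receiver that detects only the first $n\ge2$ SB modes.

\noindent{\bf 3.} For any ASF with a square-integrable derivative, we give a short proof of the result of~\cite{KGA} that two binary receivers attain the QFI as $\theta\to0$.

\noindent{\bf 4.} For band-limited ASFs, we show that the equality left open in~\cite[Sec.~V]{KGA} holds exactly when the pupil intensity is symmetric about its centroid.

The telescoping device is not new. It is the one behind the Christoffel-Darboux formula, and the differential form used here is a special case of a lemma of Ignjatovi\'c on chromatic derivatives~\cite[Lemma~3.1]{Ign}, where it serves to show that such sums of squares are constant. Finite sum rules for $j_q^2$ are derived from recurrences in~\cite{SvW}, and a related constant-speed property of Krylov dynamics is discussed in~\cite{AB}. Our contribution is to apply the device to the Fisher Informations of the modes, which reduces the optimality theorem to the case $\theta=0$.

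\section{Optimality of SB Modes for a Hard Aperture}\label{sec:hard}

Write $\ip{f}{g}=\int\overline{f}g\,dx$. Let the ASF be $A(x/\sigma)/\sqrt\sigma$ with $\|A\|=1$. We measure lengths in units of $\sigma$, and put $t=\theta/\sigma$ and $A_t(x)=A(x-t)$. A collected photon is in the state $\rho=\frac12\proj{A_t}+\frac12\proj{A_{-t}}$, so a unit-norm mode $f$ receives the energy fraction
\begin{align}
m_f(t)=\tfrac12|\ip{f}{A_t}|^2+\tfrac12|\ip{f}{A_{-t}}|^2. \label{eq:m}
\end{align}
In the weak-source model of~\cite{TNL,KGA}, the counts in orthonormal modes are independent Poisson variables with means $Nm_f$, and their informations add. A Poisson count $Y$ of mean $\mu$ has score $(Y-\mu)\partial_\theta\mu/\mu$, whose variance is $(\partial_\theta\mu)^2/\mu$. The information in mode $f$, and the QFI, are
\begin{align}
\I_f(\theta)=\frac{N}{\sigma^2}\frac{m_f'(t)^2}{m_f(t)},\qquad
\IQ(\theta)=\frac{N}{\sigma^2}\tr(\rho L^2), \label{eq:FI}
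\end{align}
where $L$ is a Hermitian solution of $L\rho+\rho L=2\partial_t\rho$. As is implicit in~\cite{TNL,KGA}, we define $\I_f$ by continuity at the isolated zeros of $m_f$, and $\IQ$ by continuity at $\theta=0$.

The spherical Bessel functions are
\begin{align}
j_q(x)=\sum_{k=0}^\infty\frac{(-1)^k\,x^{q+2k}}{2^k\,k!\,(2q+2k+1)!!},\qquad q\ge0. \label{eq:series}
\end{align}
We need two consequences of this definition:
\begin{align}
(2q+1)\,j_q'&=q\,j_{q-1}-(q+1)\,j_{q+1}, \label{eq:rec}\\
|j_q'(x)|&\le |x|^{q-1}e^{x^2/2}/q!\qquad(q\ge1). \label{eq:bound}
\end{align}
The first is the standard recurrence, with the term $qj_{q-1}$ absent for $q=0$. Coefficient by coefficient, it reads $(2q+1)(q+2k)=q(2q+2k+1)+2k(q+1)$. The second follows from $(q+2k)/(2q+2k+1)!!\le1/q!$.

A hard aperture has $A(x)=\sinc(x)=j_0(\pi x)$, and the SB modes are $M_q(x)=\sqrt{2q+1}\,j_q(\pi x)$. The following facts are taken as known in~\cite{KGA}. We verify them in the Appendix to keep this paper self-contained.

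\begin{lemma}[Overlaps And Quantum Limit]\label{lem:known}
For $A=\sinc$, the $M_q$ are orthonormal, $\ip{M_q}{A_t}=M_q(t)$, and $\IQ(\theta)=4\pi^2N/3\sigma^2$.
\end{lemma}

Each $M_q$ is even or odd, so its energy fraction is $M_q(t)^2$. By~\eqref{eq:FI}, its information is
\begin{align}
\I_q(\theta)=\frac{4\pi^2N}{\sigma^2}\,(2q+1)\,j_q'(\pi t)^2. \label{eq:Iq}
\end{align}
It remains to sum over $q$.

\begin{lemma}[Telescoping Of The Information]\label{lem:tel}
For every $n\ge2$ and every real $x$,
\begin{align}
\sum_{q=0}^{n-1}(2q+1)\,j_q'(x)^2=\frac13-2n\int_0^x j_{n-1}'(s)\,j_n'(s)\,ds, \label{eq:tel}
\end{align}
and the last term tends to $0$ as $n\to\infty$, uniformly for bounded $x$.
\end{lemma}

\begin{pf}
Differentiate~\eqref{eq:rec} and multiply by $2j_q'$:
\begin{align}
\frac{d}{dx}\left[(2q+1)(j_q')^2\right]=2q\,j_{q-1}'j_q'-2(q+1)\,j_q'j_{q+1}'. \label{eq:flow}
\end{align}
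Summed over $0\le q<n$, the right side collapses to $-2nj_{n-1}'j_n'$. At $x=0$ the only nonzero $j_q'$ is $j_1'(0)=1/3$, so integration gives~\eqref{eq:tel}. By~\eqref{eq:bound}, the last term has modulus at most $2x^{2n-2}e^{x^2}/((n-1)!)^2$.
\end{pf}

Letting $n\to\infty$ proves~\eqref{eq:third}. Together with~\eqref{eq:Iq} and Lemma~\ref{lem:known}, this is the main theorem of~\cite{KGA}.

\begin{theorem}[Optimality Of The SB Modes]\label{thm:main}
For the hard aperture, with the informations defined by~\eqref{eq:FI} and extended by continuity,
\begin{align}
\sum_{q=0}^\infty\I_q(\theta)=\frac{4\pi^2N}{3\sigma^2}=\IQ(\theta)\qquad\text{for all }\theta\in\mathbb{R}.
\end{align}
The series converges uniformly on bounded intervals.
\end{theorem}

The proof of Lemma~\ref{lem:tel} uses only~\eqref{eq:series}. In particular, we never needed to know that the SB modes span the field, or even that they collect all of its energy.

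\section{Energy vs.\ Information Flow Between Modes}

Equation~\eqref{eq:flow} explains why the information is constant. As the sources move apart, a mode exchanges information only with its two neighbors, and what one loses another gains. The energy obeys the same law. Multiplying~\eqref{eq:rec} by $2j_q$, without differentiating first, gives for $n\ge1$
\begin{align}
\sum_{q=0}^{n-1}(2q+1)\,j_q(x)^2=1-2n\int_0^x j_{n-1}(s)\,j_n(s)\,ds.
\end{align}
Its limit, $\sum_q(2q+1)j_q^2=1$, is one of the two tabulated sums from which~\cite{KGA} starts. The two flows differ only in their initial condition: the energy starts in mode $0$, and the information starts in mode $1$.

Now consider a receiver that detects the modes $0,\ldots,n-1$, with $n\ge2$, and discards the remaining light. Put $x=\pi\theta/\sigma$. By Lemma~\ref{lem:tel}, the fraction of the QFI that it loses is
\begin{align}
6n\int_0^x j_{n-1}'j_n'\,ds=\frac{3n^2\,x^{2n-2}}{(2n-1)!!\,(2n+1)!!}+O(x^{2n}),
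\end{align}
where the left side is exact and the expansion at $x=0$ follows from~\eqref{eq:series}. For example, two modes lose the fraction $4x^2/15+O(x^4)$.

\section{Mode Sorting for an Arbitrary ASF}

Let $A$ now be any complex unit-norm ASF with weak derivative $A'\in L^2$. Let $\widehat A$ be its unitary Fourier transform, so that $|\widehat A(k)|^2$ is the pupil intensity. Put
\begin{align}
\alpha=\|A'\|^2,\qquad i\beta=\ip{A}{A'},\qquad V=\alpha-\beta^2.
\end{align}
Then $\beta$ is the centroid of the pupil intensity and $V>0$ is its variance. In~\cite{KGA}, the same $\alpha$ and $\beta$ are introduced by assuming that $\ip{A}{A_{-t}}=1+i\beta t-\alpha t^2/2+O(t^3)$. That assumption gives $\|A_t-A\|=O(|t|)$, and hence implies ours.

Following~\cite{KGA,Reh}, let $M_0,M_1,\ldots$ be the Gram-Schmidt orthonormalization of $A,-A',A'',\ldots$, as far as these lie in $L^2$. Thus $M_0=A$ and $M_1=(i\beta A-A')/\sqrt V$. The $q$-BinSPADE (binary spatial-mode demultiplexing) receiver counts the photons in $M_q$ and in its orthogonal complement.

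\begin{proposition}[Binary Receivers At Small Separation]\label{prop:bin}
If $A'\in L^2$, then $\IQ(\theta)\le4NV/\sigma^2$ for all $\theta\ne0$. As $\theta\to0$, the QFI and the Fisher Informations of the $0$- and $1$-BinSPADE receivers all tend to $4NV/\sigma^2$.
\end{proposition}

Kerviche {\em et al.} ask whether detecting all the $M_q$ yields $4NV/\sigma^2$ at every $\theta$. The telescoping argument carries over to any pupil of finite extent, and shows that the answer is negative in general.

\begin{proposition}[Symmetry Criterion]\label{prop:sym}
Suppose that $\widehat A$ has bounded support, and let $\I_q$ be the information in $M_q$. Then
\begin{align}
\sum_{q=0}^\infty\I_q(\theta)\le\frac{4NV}{\sigma^2}\qquad\text{for all }\theta.
\end{align}
If $|\widehat A(\beta+k)|=|\widehat A(\beta-k)|$ for almost every $k$, equality holds for all $\theta$. Otherwise the inequality is strict outside a discrete set of $\theta$.
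\end{proposition}

The symmetric case is essentially the result of~\cite{Reh}. The pupil intensity $2k$ on $[0,1]$ is an example of the other case. Neither proposition is used in the proof of Theorem~\ref{thm:main}. For an asymmetric pupil we do not claim that $4NV/\sigma^2$ is the QFI at $\theta\ne0$, and we do not address which fixed mode basis, if any, is optimal at all separations.

\section*{Appendix}

\begin{pf}[Overlaps And Quantum Limit (Lemma~\ref{lem:known})]
With $b_0=0$ and $b_q=\pi q/\sqrt{4q^2-1}$ for $q\ge1$, the recurrence~\eqref{eq:rec} becomes
\begin{align}
M_q'=b_qM_{q-1}-b_{q+1}M_{q+1}. \label{eq:recM}
\end{align}
Hence each $M_q$ is a linear combination of derivatives of $A=\sinc$, all of which are $O(1/|x|)$ at infinity. Differentiating the classical integral $\int A(x+t)A(x)\,dx=A(t)$ gives $\ip{A^{(k)}}{A_t}=A^{(k)}(t)$ for every $k$. By linearity, $\ip{M_q}{A_t}=M_q(t)$.

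Let $G_{p,q}=\ip{M_p}{M_q}$. Taking $t=0$ above gives $G_{0,q}=M_q(0)=\delta_{0q}$. Integration by parts gives $\ip{M_p'}{M_q}+\ip{M_p}{M_q'}=0$, that is,
\begin{align}
b_{p+1}G_{p+1,q}=b_pG_{p-1,q}+b_qG_{p,q-1}-b_{q+1}G_{p,q+1}.
\end{align}
This determines $G$ from its row $p=0$, and the identity matrix satisfies it. So the modes are orthonormal.

The value of the QFI is due to~\cite{TNL}, whose even and odd decomposition we use. For $t\ne0$ put $v_\pm=(A_t\pm A_{-t})/2$, so that $\rho=\proj{v_+}+\proj{v_-}$. The functions $v_+$ and $v_-$ are real, and are even and odd respectively. They are nonzero because $|A|$ is not periodic. A real symmetric operator of finite rank can send a given nonzero real vector to any prescribed real vector. Choosing one in each parity subspace gives an $L$ with $Lv_\pm=2\partial_tv_\pm$. Then $L\rho+\rho L=2\partial_t\rho$, and the parallelogram law gives
\begin{align}
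\tr(\rho L^2)=4\|\partial_tv_+\|^2+4\|\partial_tv_-\|^2=4\|A'\|^2.
\end{align}
Finally $A'=-b_1M_1$, so $\|A'\|^2=\pi^2/3$.
\end{pf}

\begin{pf}[Binary Receivers At Small Separation (Proposition~\ref{prop:bin})]
Multiply the ASF and all the modes by $e^{-i\beta x}$. This conjugates $\rho$ by a fixed unitary, preserves every $m_f$, and takes the Gram-Schmidt modes of the old ASF to those of the new one. It shifts the centroid of the pupil to $0$. So we may assume that $\beta=0$ and $\|A'\|^2=V$.

Let $F=\tr(\rho L^2)=\frac12\sum_\pm\|LA_{\pm t}\|^2$. By the Cauchy-Schwarz inequality,
\begin{align}
F=\tr(L\,\partial_t\rho)&=\sum_\pm\re\ip{LA_{\pm t}}{\partial_tA_{\pm t}}\nonumber\\
&\le\sqrt{2F}\sqrt{2V},
\end{align}
so $F\le4V$.

The amplitudes $a_q(t)=\ip{M_q}{A_t}$, $q=0,1$, are continuously differentiable. Since $A'=-\sqrt VM_1$, we have $a_0(0)=1$, $a_1(0)=0$, $a_1'(0)=\sqrt V$ and, on integrating by parts, $a_0'=-\sqrt Va_1$. Thus $1-|a_0|^2$ and $|a_1|^2$ both vanish at $0$ and have derivative $2Vt+o(t)$. Averaging over $\pm t$ preserves these properties. Each receiver therefore has an output whose energy fraction $p$ satisfies $p'=2Vt+o(t)$ and $p=Vt^2+o(t^2)$. Its information is
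\begin{align}
\frac{N}{\sigma^2}\left(\frac{p'^2}{p}+\frac{p'^2}{1-p}\right)\longrightarrow\frac{4NV}{\sigma^2}.
\end{align}
The Fisher Information of a measurement never exceeds the QFI~\cite{BC}, so $\IQ$ has the same limit.
\end{pf}

\begin{pf}[Symmetry Criterion (Proposition~\ref{prop:sym})]
As above, assume $\beta=0$, and let $\widehat A$ be supported in $[-K,K]$. The derivatives of $A$ lie in $L^2$. They are linearly independent, since a nonzero polynomial cannot vanish on a set of positive measure. Differentiation is skew-Hermitian and maps $M_q$ into the span of $M_0,\ldots,M_{q+1}$. Hence
\begin{align}
M_q'=b_qM_{q-1}-ic_qM_q-b_{q+1}M_{q+1},
\end{align}
where now $c_q\in\mathbb{R}$, $b_0=0$ and $0<b_{q+1}\le\|M_q'\|\le K$. The amplitudes $a_q(t)=\ip{M_q}{A_t}$ are analytic because $\widehat A$ has bounded support. They satisfy $a_q'=\ip{M_q'}{A_t}$, that is,
\begin{align}
a_q'=b_qa_{q-1}+ic_qa_q-b_{q+1}a_{q+1}. \label{eq:reca}
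\end{align}
This recurrence determines every $a_q$ from $a_0$. The functions $(-1)^q\overline{a_q(-t)}$ also satisfy it and agree with $a_q$ for $q=0$, so they agree for all $q$. By~\eqref{eq:m}, the energy fraction in $M_q$ is therefore $|a_q(t)|^2$.

Differentiate~\eqref{eq:reca}, multiply by $2\overline{a_q'}$, take real parts and sum. The terms with $c_q$ drop out, and the others telescope:
\begin{align}
\frac{d}{dt}\sum_{q=0}^{n-1}|a_q'|^2=-2b_n\re\left[\overline{a_{n-1}'}\,a_n'\right]. \label{eq:telgen}
\end{align}
By construction, $a_q$ has a zero of order exactly $q$ at $t=0$, and $|a_q^{(q)}|\le\|A^{(q)}\|\le K^q$. Taylor's theorem gives $|a_q'(t)|\le K^q|t|^{q-1}/(q-1)!$ for $q\ge1$. So the right side of~\eqref{eq:telgen} tends to $0$ uniformly on bounded intervals. The only nonzero $a_q'(0)$ is $a_1'(0)=\sqrt V$, and therefore $\sum_q|a_q'(t)|^2=V$ for all $t$. Substituting $(|a_q|^2)'=2\re[\overline{a_q}a_q']$ in~\eqref{eq:FI} now gives
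\begin{align}
\sum_{q=0}^\infty\I_q=\frac{4N}{\sigma^2}\left(V-\sum_{q=0}^\infty\frac{(\im[\overline{a_q}a_q'])^2}{|a_q|^2}\right). \label{eq:deficit}
\end{align}
At a zero $t_0$ of $a_q$ of order $r$, the corresponding quotient is $O((t-t_0)^{2r})$, so it extends continuously by $0$. This proves the inequality.

Note that $a_0(t)=\int|\widehat A(k)|^2e^{-ikt}\,dk$ is real for all $t$ if and only if $|\widehat A|^2$ is even almost everywhere. Suppose it is real. Then all the products $\ip{A^{(k)}}{(A^{(l)})_t}=(-1)^la_0^{(k+l)}(t)$ are real. So the Gram-Schmidt coefficients and the $a_q$ are real, and the subtracted sum in~\eqref{eq:deficit} vanishes.

Suppose instead that $a_0$ is not everywhere real. Then the real-analytic function $\im[\overline{a_0}a_0']$ is not identically zero. Indeed, if it were, $a_0$ would have constant phase near $t=0$, where $a_0(0)=1$, and so would be real everywhere by analyticity. The zeros of $\im[\overline{a_0}a_0']$ therefore form a discrete set, and outside this set the $q=0$ quotient in~\eqref{eq:deficit} is positive.
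\end{pf}

\end{document}
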